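# Sharp Localization Conditions for Local Model Complexity with Nonanalytic Losses and Data-Dependent Localizers

Claude

*Autonomous unpublished manuscript*

## Abstract

The local learning coefficient (LLC) is measured by averaging the loss under a Gibbs distribution confined near a solution. A recent theorem shows that the population measurement converges to the LLC as the inverse temperature $t$ grows. It requires an analytic loss and a fixed analytic localizer, and it gives no rate. We determine what is measured under an arbitrary Lipschitz or Hölder localizer, for a class of losses that includes realizable ReLU networks of any depth. The measurement returns the LLC of the zero-loss point that minimizes the sum of its localization penalty and its LLC times $\log t$. Away from ties the error is $O(1/\log t)$, and this rate is optimal. It follows that the critical localization strength is an explicit multiple of $\log t$, up to $O(\log\log t)$. We also prove an empirical version that holds uniformly over data-dependent localizers. For a nearby trained center that fits the data at least as well as the truth, the standard estimator is consistent when $t=o(n/\log n)$. At the conventional value $t=n/\log n$, it can be inconsistent for a network with three ReLU units.

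## 1 Introduction

Neural networks with equal loss can have very different geometry in parameter space. The LLC measures this difference through the volume of nearly optimal parameters around a solution $w^*$. Its standard estimator samples a tempered posterior with a Gaussian penalty of strength $\gamma$ (Lau et al., 2025). The penalty affects the answer, so one needs to know when the answer is the LLC.

Anonymous (2026, Theorem 2) proves that the population measurement converges to the LLC when

$$\gamma_t/\log t\to\infty,\qquad \log\gamma_t/\log t\to0. \tag{1}$$

The proof resolves the singularities of the loss and localizer together, so both must be analytic and fixed. That paper leaves nonanalytic, multiple-zero and data-dependent localizers open. Its theorem also does not cover the usual application, in which the network has ReLU units, the loss is empirical, and the center comes from training.

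We resolve only the loss. We then integrate by parts in coordinates that change the loss by a constant factor while barely moving the parameter. The localizer is almost constant in those coordinates, whatever its form. This gives the following results.

- **Selection principle.** Theorem 1 identifies the measured value, with error $O(1/\log t)$, uniformly over localizers. It covers analytic losses and realizable ReLU networks.
- **Localization regimes.** Corollary 2 locates the lower threshold and allows polynomial strengths, multiple zeros and displaced centers. Proposition 3 gives the limit for $\gamma=t^{a}$ at all but finitely many $a$.
- **Empirical guarantee.** Theorem 4 treats the empirical loss with a localizer chosen from the same data.
- **Sharpness.** Proposition 5 shows that the rate, the condition on the center and the condition on the temperature cannot be improved over the model class.

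## 2 Related Work

**SLT and LLC.** Singular learning theory (SLT) derives learning coefficients from resolution of singularities (Watanabe, 2009; 2013). Under a fixed prior, the posterior favors minimizers with the smallest local coefficient (Watanabe, 2009; see also Jin, 2026). Theorem 1 makes this preference quantitative for priors that sharpen with $t$, and it controls the mean loss as well as the partition function. For ReLU networks, Nagayasu & Watanabe (2023) bound the free energy and Wang & Yang (2026) bound the risk of Gibbs posteriors.

**LLC estimation.** Lau et al. (2025) introduce the localized estimator. They conjecture that it recovers the LLC under suitable conditions on $\gamma$, and note that a trained center uses the data twice. The closest work is Anonymous (2026). Besides (1), it gives classwise counterexamples at both boundaries and the linear programs used in Proposition 3. Our temperature counterexample uses the $\log n$ growth of the likelihood ratio in redundant networks, a phenomenon established by Fukumizu (2003); see also Hagiwara (2002).

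**Subanalytic integration.** Integrals of subanalytic functions are polynomials in subanalytic functions and their logarithms (Lion & Rolin, 1998; Comte et al., 2000; Cluckers & Miller, 2011). We follow their method of termwise integration and keep track of cancellation. Positive constructible functions play an analogous role in motivic integration (Cluckers & Loeser, 2008). Our integration by parts is a form of the classical equipartition identity.

## 3 Problem Setup

**Data and excess loss.** Let $f_w$ be the per-example loss at $w$ minus the loss at a population minimizer $w^*$. Write $K(w)=\mathbb E f_w$, and let $K_n(w)$ be the average of $f_w$ over $n$ independent examples. Throughout, *subanalytic* means globally subanalytic.

**Assumption 1 (Loss class).** *The set $V\subset\mathbb R^d$ is compact, subanalytic and equal to the closure of its interior. The function $K$ is continuous on $V$, vanishes at $w^*\in V$, and has the form*
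$$K(w)=\int_{[0,1]^p}F(w,x)\,dx$$
*with $F\ge0$ bounded and subanalytic.*

Taking $p=0$ gives every nonnegative analytic loss on a closed ball.

**Example 1 (Networks).** Consider a finite network built from affine maps, ReLU, max-pooling and analytic operations such as tanh and softmax attention. It is Lipschitz and subanalytic on compact boxes. Suppose the inputs have a bounded subanalytic density with bounded support, and the labels follow the Gaussian regression or softmax model at $w^*$. After rescaling the inputs, Assumption 1 holds with $F$ equal to the conditional Kullback–Leibler divergence times the input density.

**Pointwise LLC.** For $w\in V_0=\{K=0\}$, put
$$\lambda(w)=\lim_{r\downarrow0}\lim_{t\to\infty}\frac{-1}{\log t}\log\int_{V\cap B_r(w)}e^{-tK(v)}\,dv .$$
This is the usual LLC when $K$ is analytic. By Lemma A.3, the limits exist, $\lambda$ has a finite range $\mathcal R$, and its sublevel sets are compact.

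**Localized measurement.** For a potential $\Phi:V\to\mathbb R$, define
$$Z(t,\Phi)=\int_Ve^{-tK-\Phi}\,dw,\qquad \pi(dw)=\frac{e^{-tK-\Phi}\,dw}{Z(t,\Phi)},\qquad \Lambda(t,\Phi)=\mathbb E_\pi[tK].$$
A localizer $q$ with strength $\gamma$ and background density $\omega$ corresponds to $\Phi=\gamma q-\log\omega$. We take $\omega$ fixed, positive and Lipschitz. The Gaussian potential centered at $v$ is
$$\Phi_v(w)=\gamma|w-v|^2/2-\log\omega(w).$$

Write $\ell=\log t$. Let $\mathcal P(t,\Gamma)$ be the set of Borel potentials satisfying
$$|\Phi(w)-\Phi(w')|\le\Gamma|w-w'|+1/\ell\qquad(w,w'\in V).$$
If $q$ is Hölder with exponent $\vartheta\in(0,1]$, then $\gamma q-\log\omega$ belongs to this class with $\Gamma=(C(2+\gamma)\ell)^{1/\vartheta}$. To see this, treat distances below and above $1/\Gamma$ separately.

The positive constants $c,C,\delta$ may change between lines. They never depend on $t,n,\Gamma$ or on the choice of $\Phi\in\mathcal P(t,\Gamma)$.

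## 4 Valid Localization Theory

**Selection principle.** Give each value $\mu\in\mathcal R$ the score
$$G_\mu=\mu\ell+\inf\{\Phi(w):w\in V_0,\ \lambda(w)=\mu\},\qquad G=\min_{\mu\in\mathcal R}G_\mu .$$

**Theorem 1 (Selection by an arbitrary localizer).** *Under Assumption 1, there are $a_0,C,t_0>0$, depending only on $(V,K)$, with the following property. Let $t\ge t_0$, $2\le\Gamma\le t^{a_0}$ and $\Phi\in\mathcal P(t,\Gamma)$. Then*
$$|\log Z(t,\Phi)+G|\le C\log(\Gamma\ell),$$
*and there is a probability vector $(p_\mu)_{\mu\in\mathcal R}$ such that*
$$p_\mu\le(\Gamma\ell)^Ce^{G-G_\mu},\qquad \Big|\Lambda(t,\Phi)-\sum_\mu p_\mu\,\mu\Big|\le\frac C\ell .$$

**Remark.** If $G_\mu$ is below every other score by $(C+1)\log(\Gamma\ell)$, then $\Lambda=\mu+O(1/\ell)$. Apart from near ties, a localizer is therefore valid exactly when $\lambda(w^*)$ has the lowest score.

**Localization thresholds.** Let $q\ge0$ be Hölder and vanish somewhere on $V_0$. Define
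$$\lambda_q=\min_{w\in V_0,\ q(w)=0}\lambda(w),\qquad c_q=\sup_{w\in V_0,\ \lambda(w)<\lambda_q}\frac{\lambda_q-\lambda(w)}{q(w)},$$
with $\sup\emptyset=0$. Compactness of the sublevel sets of $\lambda$ makes $c_q$ finite. If $q$ vanishes only at $w^*$, then $\lambda_q=\lambda(w^*)$.

**Corollary 2 (Threshold, rate and displaced centers).** *Under Assumption 1, there are $a_1,b,c_1,C>0$ such that the following hold for all large $t$.*

*(a) If $c_q\ell+C\log\ell\le\gamma\le t^{a_1}$, then $|\Lambda(t,\gamma q-\log\omega)-\lambda_q|\le C/\ell$.*

*(b) If $0\le\gamma\le c_q\ell-C\log\ell$, then $\Lambda(t,\gamma q-\log\omega)\le\lambda_q-1/C$.*

*(c) If $c_1\ell\le\gamma\le t^{a_1}$ and $v\in V$ satisfies $\gamma|v-w^*|^2\le b\ell$, then $|\Lambda(t,\Phi_v)-\lambda(w^*)|\le C/\ell$.*

**Remark.** Corollary 2 contains Theorem 2 of Anonymous (2026), including its unbounded parameter spaces. Take $V$ to be a small closed neighborhood of $w^*$. That theorem assumes $K\ge0$ and $q\ge q_0>0$ outside $V$, and $\int e^{-\bar\gamma q}\omega<\infty$ for some $\bar\gamma$. The exterior then contributes at most $Ce^{-q_0\gamma}$ to both the numerator and the denominator of $\Lambda$. Theorem 1 gives $Z\ge t^{-C}$ on $V$, so under (1) the exterior changes $\Lambda$ by $O(1/t)$. The partition-ratio conclusion also follows, now with error $O(1/\ell)$, from
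$$-\log\frac{Z(ct,\Phi)}{Z(t,\Phi)}=\int_1^c\Lambda(ut,\Phi)\,\frac{du}u. \tag{2}$$

**Example 2 (An explicit threshold).** The test model of Anonymous (2026) is $K=(w_1+1)^2(w_1-1)^4/16+w_2^4$. The target $(-1,0)$ has LLC $3/4$. The other zero has LLC $1/2$ and Gaussian penalty $q=2$. The transition occurs at $\gamma=\frac18\log t+O(\log\log t)$.

**Strong localization.** Anonymous (2026, Appendix D) derives the limit for $\gamma=t^a$ under an additional hypothesis on derivatives of an asymptotic remainder. That hypothesis is unnecessary.

**Proposition 3 (Polynomial regimes).** *Under Assumption 1, there are a piecewise affine function $\chi$ on $(0,\infty)$ and a finite set $E$ such that, for $a\in(0,\infty)\setminus E$ and $\gamma=t^{a+o(1)}$,*
$$Z(t,\Phi_{w^*})=t^{-\chi(a)+o(1)},\qquad \Lambda(t,\Phi_{w^*})=\chi(a)-a\chi'(a)+O(1/\ell).$$

## 5 Empirical Measurement

Define $\Lambda_n$ by replacing $K$ with $K_n$ in both the Gibbs distribution and the average. With exact sampling, the estimator of Lau et al. (2025) at a trained center $\hat w$ is
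$$\hat\lambda=\Lambda_n(t,\Phi_{\hat w})-tK_n(\hat w).$$

**Assumption 2 (Moments).** *For some $B$, all $w\in V$ and all integers $j\ge2$, we have $\mathbb E|f_w|^j\le j!B^{j-1}K(w)$. Also $|f_w-f_v|\le M|w-v|$ for an integrable random variable $M$.*

Both models in Example 1 satisfy this. In regression, $|f_w|\le|D|(C+|\text{noise}|)$, where $D$ is the bounded prediction difference and $K=\mathbb E|D|^2/2$. In classification, $f_w$ is bounded and $K=\mathbb E[e^{-f_w}-1+f_w]\ge c\,\mathbb Ef_w^2$.

**Theorem 4 (Data-dependent localization).** *Suppose Assumptions 1 and 2 hold. After decreasing $a_0$ and increasing $t_0$, let $t_0\le t\le n/\log n$ and $2\le\Gamma\le t^{a_0}$. With probability at least $1-C/\log n$,*
$$\sup_{\Phi\in\mathcal P(t,\Gamma)}|\Lambda_n(t,\Phi)-\Lambda(t,\Phi)|\le C\sqrt{\frac tn\log(\Gamma\log n)},\qquad \inf_VK_n\ge-\frac{C\log n}n .$$
*In particular, fix $\gamma$ as in Corollary 2(c), with $a_1<a_0$. With the same probability, every $\hat w\in V$ with $\gamma|\hat w-w^*|^2\le b\ell$ satisfies*
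$$\hat\lambda=\lambda(w^*)-tK_n(\hat w)+O\Big(\frac1{\log t}+\sqrt{\frac tn\log(\gamma\log n)}\Big). \tag{3}$$

**Remark.** Under (1), the error term in (3) tends to zero. For such centers, the estimator is then consistent if and only if $tK_n(\hat w)\to0$ in probability. This is automatic when $K_n(\hat w)\le0$ and $t=o(n/\log n)$. In that case, choosing $t=n/(\log n)^3$ gives total error $O_P(1/\log n)$.

**Proposition 5 (Classwise counterexamples).** *Let $\gamma_t$ be any schedule satisfying (1), and let $\omega=1$.*

*(a) For $K=x^2y^2$ on the unit disc, $\Lambda(t,\Phi_0)=\frac12-(1+o(1))/\log t$.*

*(b) Suppose $\rho_t\to0$ and $\limsup\gamma_t\rho_t^2/\log t>0$. There are a polynomial loss and centers $v_t$ with $|v_t-w^*|=\rho_t$ such that $\Lambda(t,\Phi_{v_t})\not\to\lambda(w^*)$.*

*(c) There are a realizable regression network with three ReLU units and an estimator $\hat w$ with $K_n(\hat w)\le0$ and $|\hat w-w^*|=O_P(n^{-1/8}\sqrt{\log n})$ such that, at $t=n/\log n$,*
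$$\hat\lambda\to\lambda(w^*)+\tfrac18\quad\text{in probability.}$$

**Limitations.** The constants depend on the model, so the bounds are not numerical certificates. Example 1 uses realizability and bounded inputs, and Theorem 4 uses a compact parameter set. We do not analyze sampler error, or determine the weights $p_\mu$ at ties.

## 6 Conclusion

A localized measurement reports the LLC of the zero-loss point with the best balance of complexity and penalty. This holds without analyticity of the loss or localizer, at the optimal rate $1/\log t$. The principle carries over to localizers chosen from the data. The remaining bias comes from subtracting the training loss at the center, and it can be removed by taking $t$ slightly below $n/\log n$ in order.

## A Resolved Local Geometry

We use two published results, together with cell decomposition and Puiseux expansion for subanalytic functions.

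**Preparation** (Lion–Rolin and Parusiński; see Cluckers & Miller, 2011, Theorem 2.4). Given finitely many subanalytic functions of $(w,x)$ with $x\in[0,1]$, their domain has a finite subanalytic partition into graphs and bands over sets of $w$. On each band there is a subanalytic center $\theta(w)$ whose graph avoids the band. With $y=|x-\theta(w)|$, each function equals $c(w)y^rU(\psi)$, where $\psi=(c_l(w)y^{p_l})_l$ is bounded. The coefficients are subanalytic, the exponents are rational, and $U$ is positive and analytic near the closure of the image of $\psi$.

**Rectilinearization** (Cluckers & Miller, 2013, Theorem 1.5 with no parameters, and the note following it). Given finitely many subanalytic functions on a subanalytic subset of $\mathbb R^d$, the set is, up to a null set, a finite disjoint union of images of analytic isomorphisms $g$ with domains $D\times(0,1)^{d'}$. Here $D\subset\mathbb R^{d-d'}$ is bounded, open and subanalytic. In coordinates $(z,u)$, the Jacobian and each given function are either zero or a monomial in $u$ with integer exponents times a *unit*. A unit is analytic and nonzero near $\overline D\times[0,1]^{d'}$.

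**Integration without cancellation.** A *term* is a function $a\prod_j\log b_j$ with $a,b_j$ subanalytic and $b_j\ge e$. The logarithm of any positive subanalytic $b$ is a term: it equals its truncation to $[-1,1]$ times $\log\max(b,1/b,e)$.

Write $f\prec f'$ if $f$ is a finite sum of terms $T_\nu$ with $\sum_\nu|T_\nu|\le Cf'$. This relation respects sums, products and gluing over finite subanalytic partitions.

**Lemma A.1.** *Under Assumption 1, $K\prec K$.*

*Proof.* We show that every bounded term $T(w,x)$ with $x\in[0,1]$ satisfies $\int T\,dx\prec\int|T|\,dx$. Then $f\prec f$ implies $\int f\,dx\prec\int f\,dx$ for bounded $f\ge0$. Since $F\prec F$, the lemma follows after $p$ integrations.

*Reduction.* Prepare $a$ and the $b_j$. Discard graphs and bands where $a\equiv0$. Write a remaining band as $\alpha(w)<y<\beta(w)$, and put $L=\log(\beta/\alpha)\in(0,\infty]$. By compactness and cell decomposition, we may refine the bands, keeping $y$, so that:

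- $\psi$ stays in a box of radius $\varepsilon$ around a point $\psi^0$, with $2\varepsilon\le|\psi_l^0|$ whenever $\psi^0_l\ne0$;
- the Taylor series at $\psi^0$ of all the functions $U$ and $\log U$ converge absolutely at polyradius $2\varepsilon$;
- one of $L\le1$, $1<L<\infty$ or $L=\infty$ holds throughout the band.

Let $v=\log(\beta/y)\in(0,L)$. A factor $b=cy^rU\ge e$ satisfies
$$\log b=\begin{cases}\log(c\beta^r)+|r|v+\log U,&r\le0,\\ \log(c\alpha^r)+r(L-v)+\log U,&r>0.\end{cases}$$
In the second case, $b\ge e$ forces $\alpha>0$. The first summand is bounded below, as one sees by letting $y$ tend to the relevant endpoint. The second is nonnegative and the third is bounded. Their absolute values therefore sum to at most $C\log b$.

Multiplying out expresses $T$ as a finite sum of functions $A(w)y^{\rho-1}(L-v)^iv^jS(\psi)$. Here $A$ is a term, $S$ is a product of functions $U$ and $\log U$, and $|A|y^{\rho-1}(L-v)^iv^j\le C|T|$. It suffices to prove
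$$I:=\int_0^Le^{-\rho v}(L-v)^iv^jS(\psi)\,dv\ \prec\ I_0:=\int_0^Le^{-\rho v}(L-v)^iv^j\,dv .$$

*Bounded $L$.* In this case $L$ is subanalytic. Substituting $v=L\tau$ shows that $I$ is a function of the bounded subanalytic map $((c_l\beta^{p_l})_l,L)$, analytic near the closure of its image. So $I$ is subanalytic, and $|I|\le CI_0$.

*Series expansion.* Suppose $L$ is not bounded on the band. Then $\psi^0_l=0$ whenever $p_l\neq0$, since otherwise $|p_l|L\le\log3$. Each $\psi_l-\psi_l^0$ is therefore $\varepsilon\varphi_l(w)$ times $e^{-p_lv}$, $e^{-|p_l|(L-v)}$ or $1$, according as $p_l$ is positive, negative or zero. The $\varphi_l$ are subanalytic with $|\varphi_l|\le1$.

If $L=\infty$, boundedness of $T$ gives $\rho\ge1$. If $L<\infty$ and $\rho<0$, replace $v$ by $L-v$ and extract the subanalytic factor $e^{-\rho L}$. We may thus assume $\rho\ge0$. For a common denominator $Q$ of the exponents,
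$$e^{-\rho v}S(\psi)=\sum_{m\ge0,\ m'\ge Q\rho}S_{mm'}(\varphi)\,e^{-m(L-v)/Q}e^{-m'v/Q}.$$
As a power series in $\varphi$ and the two exponentials, this converges absolutely on a polydisc of radius greater than one.

*Infinite $L$.* Here $i=0$ and only $m=0$ occurs. So $I=\sum_{m'}S_{0m'}(\varphi)\,j!\,(Q/m')^{j+1}$ is bounded and subanalytic, while $I_0$ is a positive constant.

*Finite $L>1$.* Put $\eta=e^{-L/Q}$, which is subanalytic. The $(m,m')$ integral is a convolution with Laplace transform
$$i!\,j!\,(\zeta+m/Q)^{-i-1}(\zeta+m'/Q)^{-j-1}.$$
For $m=m'$, the integral is a fixed constant times $\eta^mL^{i+j+1}$. For $m\ne m'$, partial fractions give $\eta^mP_1(L)+\eta^{m'}P_2(L)$, with $\deg P_1\le i$ and $\deg P_2\le j$. The coefficients are uniformly bounded because the poles are at least $1/Q$ apart. Hence
$$I=\sum_{l=0}^{i+j+1}A_l(\varphi,\eta)L^l,$$
with each $A_l$ analytic near the closed unit polydisc. Each summand is a term.

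If $\rho=0$, then $I_0=cL^{i+j+1}$ and we are done. If $\rho>0$, then $m'\ge1$, so $A_l=O(\eta)$ for $l>i$. Thus $\sum_l|A_l|L^l\le CL^i\le CI_0$, where the last bound comes from $0<v<1/2$. ∎

**Charts.** Put $s_i=-\log u_i$, $|s|=\sum_is_i$ and $\partial_i=\partial/\partial s_i$. We suppress composition with $g$.

**Lemma A.2.** *Up to a null set, $V$ is a finite disjoint union of charts with the following properties. Each $g$ extends to a Lipschitz map on $\overline D\times[0,1]^{d'}$. Lebesgue measure becomes $J\,dz\,ds$, where $J$ is $e^{-h\cdot s}$ times a unit and $h_i\ge1$. Either $K\equiv0$ on the chart, in which case we call it null, or there is a vector $k$ of nonnegative integers with*
$$ce^{-k\cdot s}\le K\le Ce^{-k\cdot s}(1+|s|)^N, \tag{4}$$
$$|\partial_i\log K+k_i|\le\frac C{1+s_i}+Ce^{-s_i}(1+|s|)^N. \tag{5}$$
*Here $N$ is a fixed integer.*

*Proof.* Write $K=\sum_\nu T_\nu$ as in Lemma A.1, with $T_\nu=a_\nu\prod_j\log b_{\nu j}$. Partition $V$ according to which $|a_\nu|$ is largest. On each piece, rectilinearize the $a_\nu$, the $b_{\nu j}$, and the coordinate functions plus a large constant. The last functions are bounded away from zero and infinity, so they are units. Thus $g$ extends analytically, and its Jacobian is bounded. This gives the assertions about $g$ and $J$.

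Drop the terms that vanish on the chart. If none remain, the chart is null. Otherwise, $a_\nu$ is $u^{k_\nu}$ times a unit. Let $k$ be the exponent of the largest $|a_\nu|$. Boundedness and maximality give $0\le k\le k_\nu$ coordinatewise. Each $b_{\nu j}$ is $e^{r\cdot s}$ times a unit with $r\ge0$, so $\log b_{\nu j}\asymp1+r\cdot s$. Since $K\asymp\sum_\nu|T_\nu|$, we obtain (4).

Differentiating a term gives $\partial_iT_\nu=\big(-k_{\nu,i}+O(1/(1+s_i))\big)T_\nu$. If $k_{\nu,i}>k_i$, then $|T_\nu|\le CKe^{-s_i}(1+|s|)^N$. Summing over $\nu$ and using $\sum_\nu|T_\nu|\le CK$ proves (5). ∎

**Lemma A.3.** *Let $w\in V_0$. If $w$ lies in the closed image of a null chart, then $\lambda(w)=0$. Otherwise, $\lambda(w)$ is the minimum of $h_i/k_i$ over all charts, all preimages $(z,u)$ of $w$ in the closed chart, and all $i$ with $u_i=0<k_i$. In particular, $\lambda$ has finite range and compact sublevel sets. For large $t$ and $2\le\Gamma\le t$, uniformly in $w\in V_0$,*
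$$\operatorname{vol}\{v\in V:|v-w|\le C/\Gamma,\ tK(v)\le C\}\ge(\Gamma\ell)^{-C}t^{-\lambda(w)}. \tag{6}$$

*Proof.* The closed chart images cover $V$. By (4) and continuity, the zero set in a non-null closed chart is the union of the faces $\{u_i=0\}$ with $k_i>0$. So the stated formula defines a function $\lambda^\sharp$ on $V_0$. Its sublevel sets are finite unions of images of compact faces and closed null charts.

We first prove (6) for $\lambda^\sharp$. Let $\varrho(r)$ be the infimum over $z\in\overline D$ of the inradius of $D\cap B_r(z)$. This function is subanalytic. It is positive because finitely many balls of radius $r/2$ centered in $D$ cover $\overline D$. Hence $\varrho(r)\ge cr^C$ for $r\le1$.

Take a preimage $(z^0,u^0)$ and an index $i$ attaining $\lambda^\sharp(w)$. Restrict the coordinates as follows:

- $z$ lies in $D\cap B_{1/\Gamma}(z^0)$;
- each $u_j$ with $j\ne i$ lies in an interval of length $1/(2\Gamma)$ inside $[1/(2\Gamma),1]$ and within $1/\Gamma$ of $u_j^0$;
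- $u_i$ lies in $(\tau/2,\tau)$, where $\tau=\Gamma^{-1}(t\ell^N)^{-1/k_i}$.

On this set $|s|\le C\ell$, so (4) gives $tK\le C$. Its image has volume at least $c\Gamma^{-C}\tau^{h_i}$, which proves (6) for $\lambda^\sharp$. In a null chart, use the second restriction for every $u_j$.

Taking $\Gamma$ fixed shows that $\int_{V\cap B_r(w)}e^{-tK}\ge t^{-\lambda^\sharp(w)-o(1)}$ for each $r>0$. The matching upper bound is trivial if $\lambda^\sharp(w)=0$. Otherwise, by (4), each preimage of $w$ has a neighborhood on which $K^{-\mu}$ is integrable against the chart measure for every $0<\mu<\lambda^\sharp(w)$. By compactness, the same holds on a small ball around $w$. Now $e^{-tK}\le C(tK)^{-\mu}$ gives the upper bound, so $\lambda=\lambda^\sharp$. ∎

## B Proofs of the Localization Results

**Proof of Theorem 1.** The function $w\mapsto\inf_v\{\Phi(v)+\Gamma|w-v|\}$ is $\Gamma$-Lipschitz and lies between $\Phi-1/\ell$ and $\Phi$. Substituting it for $\Phi$ changes $\log Z$ and each score by at most $1/\ell$, and changes $\Lambda$ by a factor between $e^{-1/\ell}$ and $e^{1/\ell}$. We may therefore assume that $\Phi$ is $\Gamma$-Lipschitz.

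Put $H=tK$ and, in each chart, $R=(1+H)(1+|s|)^N$. Set $k=0$ on null charts. Choose $a_0\le1/4$ so that $4dk_ia_0\le1$ for all charts and all $i$.

*Step 1: lower bound.* By (6), $Z\ge(\Gamma\ell)^{-C}t^{-\lambda(w)}e^{-\Phi(w)}$ for every $w\in V_0$. Hence
$$Z\ge(\Gamma\ell)^{-C}e^{-G}. \tag{7}$$

*Step 2: labels.* Call a point of a non-null chart *shallow* if $k\cdot s<\ell/2$. At a shallow point $H\ge ct^{1/2}$, while $\Phi\ge G-C\ell-C\Gamma$ everywhere. Shallow points therefore contribute at most $t^{-1}e^{-G}$ to $\int Re^{-H-\Phi}\,dw$ for large $t$.

At any other point of a non-null chart, let
$$I=\{i:k_i>0,\ s_i\ge\log\Gamma\}.$$
Call an index *deep* if $k_is_i\ge\ell/(4d)$. A deep index exists, and every deep index belongs to $I$. Setting $u_i=0$ for all $i\in I$ gives a point $w'\in V_0$ within distance $C/\Gamma$ of the original point. Define the *label* of the original point to be $m=\lambda(w')$. Lemma A.3 and the Lipschitz bound give
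$$m\le h_i/k_i\quad(i\in I),\qquad \Phi\ge G_m-m\ell-C. \tag{8}$$
On a null chart put $m=0$ and $I=\emptyset$, so that (8) still holds.

Let $\mathcal B$ consist of the shallow points and the points having a deep index with $h_i/k_i>m$.

*Step 3: upper bounds.* Fix a label $\mu$. Put $\mu'=\mu-1/\ell$ if $\mu>0$, and $\mu'=0$ otherwise. By (4),
$$(1+H)e^{-H}\le CH^{-\mu'}\le Ct^{-\mu}e^{\mu'k\cdot s}.$$
If $i\in I$ or $k_i=0$, then $h_i-\mu'k_i\ge1/\ell$. For the other indices, $e^{\mu'k_is_i}\le\Gamma^C$. So on $\{m=\mu\}$, (8) yields
$$Re^{-H-\Phi}J\le C\Gamma^Ce^{-G_\mu}(1+|s|)^Ne^{-|s|/\ell}.$$
The right side has integral at most $(\Gamma\ell)^Ce^{-G_\mu}$.

Suppose a deep index has $h_i/k_i>\mu$. There are finitely many ratios, so $h_i-\mu'k_i\ge ck_i+1/\ell$ for large $t$. The bound then gains a factor $e^{-ck_is_i}\le t^{-\delta}$.

Together with (7), these estimates prove the assertion about $\log Z$ and give
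$$\pi(m=\mu)\le(\Gamma\ell)^Ce^{G-G_\mu},\qquad \mathbb E_\pi R\le(\Gamma\ell)^C,\qquad \mathbb E_\pi[R\mathbf 1_{\mathcal B}]\le t^{-\delta}(\Gamma\ell)^C. \tag{9}$$

*Step 4: integration by parts.* Fix a smooth $\eta:[0,\infty)\to[0,1]$ that equals $0$ on $[0,1/(4d)]$ and $1$ on $[1/(2d),\infty)$. In each chart, put
$$\theta_i=\eta(k_is_i/\ell)\prod_{j<i}\big(1-\eta(k_js_j/\ell)\big).$$
Then $\theta_i$ vanishes unless $i$ is deep, and $|\partial_i\theta_i|\le C/\ell$. Also $\sum_i\theta_i\le1$, with equality at every non-shallow point of a non-null chart.

Where $\theta_i\neq0$, we have $s_i\ge c\ell$. Since $|\partial_ig|\le Ce^{-s_i}$, Lemma A.2 gives there
$$-\partial_iH=k_iH+O(H/\ell+t^{-\delta}R),\qquad \partial_i\log J=-h_i+O(t^{-\delta}),\qquad \partial_i\Phi=O(\Gamma t^{-\delta}),$$
the last almost everywhere.

The function $\theta_ie^{-H-\Phi}J$ is locally Lipschitz in $s_i$, vanishes near $s_i=0$, and tends to zero as $s_i\to\infty$. Its $s_i$-derivative is integrable by (9), so that derivative has integral zero. Divide by $k_iZ$ and sum over charts and indices with $k_i>0$:
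$$\mathbb E_\pi\sum_i\theta_i\Big(H-\frac{h_i}{k_i}\Big)=O\Big(\frac{1+\Lambda}\ell+t^{-\delta}(\Gamma\ell)^C\Big).$$

The exponents $\delta$ and $C$ do not depend on $a_0$. Decrease $a_0$ so that $t^{-\delta}(\Gamma\ell)^C\le1/\ell$ for large $t$. Outside $\mathcal B$, the sum inside the expectation equals $H-m$. On $\mathcal B$, both that sum and $H$ are $O(R)$. By (9),
$$\Lambda=\mathbb E_\pi[m\mathbf 1_{\mathcal B^c}]+O\big((1+\Lambda)/\ell\big),\qquad \pi(\mathcal B)\le1/\ell .$$
Thus $\Lambda$ is bounded, and $p_\mu=\pi(m=\mu\mid\mathcal B^c)$ has the required properties. ∎

**Proof of Corollary 2.** By Theorem 1 and the value of $\Gamma$ in Section 3, there is $C_1$ such that $p_\mu\le1/\ell$ whenever
$$G_\mu-G\ge C_1\log((2+\gamma)\ell).$$
Call such a value $\mu$ negligible. Let $b$ be the smallest gap in $\mathcal R$, or $1$ if $\mathcal R$ is a singleton. Choose $a_1$ so small that Theorem 1 applies and the right side is at most $b\ell/4$ for large $t$.

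For (a) and (b), put $q_\mu=\inf_{\lambda(w)=\mu}q(w)$ and $x=\gamma-c_q\ell$. Then $G_\mu=\mu\ell+\gamma q_\mu+O(1)$ and $q_{\lambda_q}=0$. Every $\mu>\lambda_q$ is therefore negligible. For $\mu<\lambda_q$, we have $q_\mu>0$ and
$$G_\mu-G_{\lambda_q}\ge q_\mu x-O(1),$$
with equality up to $O(1)$ for a value $\mu$ attaining $c_q$. Moreover, $\log((2+\gamma)\ell)\le2\log\ell+\log(2+|x|)+O(1)$. If $x\ge C\log\ell$ with $C$ large, every $\mu<\lambda_q$ is negligible, which gives (a). If $x\le-C\log\ell$, then $\lambda_q$ is negligible, which gives (b).

For (c), put $\lambda_*=\lambda(w^*)$. Evaluating at $w^*$ gives $G_{\lambda_*}\le(\lambda_*+b/2)\ell+O(1)$, so larger values are negligible. Points with smaller LLC lie at distance at least some $r>0$ from $w^*$. Choose $c_1$ so that $b/c_1\le r^2/4$ and $c_1r^2/8\ge\lambda_*+b$. Then $|v-w^*|\le r/2$, and every smaller value has score at least $(\lambda_*+b)\ell-O(1)$. These values are negligible too. ∎

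**Proof of Proposition 3.** Include $q=|w-w^*|^2/2$ among the functions rectilinearized in Lemma A.2, so that $q$ is $e^{-r\cdot s}$ times a unit. Following Anonymous (2026), attach to each chart the linear program
$$\psi(a)=\min\{h\cdot\sigma:\ \sigma\ge0,\ k\cdot\sigma\ge1,\ r\cdot\sigma\ge a\}.$$
Omit the loss constraint on null charts, and put $\psi=\infty$ if the program is infeasible. Let $\chi$ be the minimum over charts. It is finite, because a chart whose closed image contains $w^*$ is feasible. Let $E$ contain the breakpoints of $\chi$ and of every finite $\psi$, and all ratios $r_i/k_i$ with $k_i>0$.

*Concentration.* Put $\sigma=s/\ell$. Points violating a constraint by $\varepsilon$ have $H+\gamma q\ge t^{\varepsilon/2}$, so their mass is smaller than every power of $t$. The set $\{h\cdot\sigma\ge y\}$ has mass at most $t^{-y+o(1)}$. Both bounds hold with the weight $1+H+\gamma q$. Conversely, if $\sigma^0$ is optimal, a unit box at $s=\ell(\sigma^0+\varepsilon\mathbf 1)$ has mass at least $t^{-\psi(a)-O(\varepsilon)}$.

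Thus $Z=t^{-\chi(a)+o(1)}$ and $\mathbb E_\pi[\gamma q]\le t^{o(1)}$. Nonoptimal charts have weighted probability $O(t^{-\delta})$. So does the complement of any fixed neighborhood of the optimal face in an optimal chart, because the sublevel sets of $h\cdot\sigma$ are compact.

*Local identity.* Fix an optimal chart. Since $a\notin E$, we have $\psi=\chi$ near $a$. An optimal dual pair $(\xi,\nu)$ for the two constraints gives a supporting line of $\psi$ at $a$. Hence $\nu=\chi'(a)$ and $\xi=\chi(a)-a\chi'(a)$.

Let $\sigma^0$ lie on the optimal face. If the loss constraint is slack or absent, then $\xi=0$ and $H=O(t^{-\delta})$ near $\sigma^0$.

Otherwise, choose a vector $X$ supported on the positive coordinates of $\sigma^0$ with $k\cdot X=1$. If the localizer constraint is tight, also require $r\cdot X=0$. This is possible: failure would force $r=ak$ on those coordinates, and hence $a\in E$. Complementary slackness gives $h\cdot X=\xi$.

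Near $\sigma^0$, differentiation in $s$ along $X$ gives
$$\partial_XH=-H+O(H/\ell),\qquad \partial_X\log J=-\xi+O(t^{-\delta}),\qquad \partial_X\Phi_{w^*}=O\big(t^{-\delta}(1+\gamma q)\big).$$
The last bound uses $r\cdot X=0$ if the localizer constraint is tight, and $\gamma q=O(t^{-\delta})$ if it is slack.

Let $\theta(\sigma)$ be a smooth cutoff supported sufficiently near $\sigma^0$. Integration by parts along $X$ has no boundary term. In both cases we obtain $\mathbb E_\pi[\theta(H-\xi)]=O((1+\Lambda)/\ell)$. Summing over a finite partition of unity near the optimal faces gives $\Lambda=\xi+O(1/\ell)$. ∎

## C Empirical Error and Counterexamples

**Proof of Theorem 4.** Put $\beta=t/n$ and $\Delta=t(K_n-K)$. Bernstein's inequality (Boucheron et al., 2013, Theorem 2.10), under the moment condition of Assumption 2, states that for each $w$ and $x>0$,
$$\mathbb P\big(|\Delta(w)|>2\sqrt{B\beta xH(w)}+B\beta x\big)\le2e^{-x}. \tag{10}$$

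*A uniform envelope.* Apply (10) on an $n^{-3}$-net of $V$ with $x=(3d+1)\log n$. By Markov's inequality, the sample mean of $M$ is at most $n$ with probability at least $1-C/n$. On that event, $K_n$ and $K$ change by $O(n^{-2})$ between a point and its nearest net point. So, with probability at least $1-C/n$,
$$|\Delta|\le C\sqrt{\beta H\log n}+C\beta\log n\quad\text{on }V. \tag{11}$$
Minimizing the resulting lower bound for $H+\Delta$ over $H\ge0$ gives the bound on $\inf K_n$.

*A better bound on most of $V$.* Take $x=d\log\Gamma+3\log\log n$. Let $S$ be the random set of $w$ at which the event in (10) occurs. Partition $V$ by a grid of side $1/\Gamma$. For each of the at most $C\Gamma^d$ cells $Q$ of positive volume, let $\pi_Q$ be the probability measure on $Q$ with density proportional to $e^{-tK}$.

These measures are deterministic, so Fubini's theorem gives $\mathbb E\sum_Q\pi_Q(S)\le C(\log n)^{-3}$. With probability at least $1-C/\log n$, the sum is at most $(\log n)^{-2}$. Every $\Phi\in\mathcal P(t,\Gamma)$ oscillates by at most $\sqrt d+1$ on a cell. Hence, simultaneously for all such $\Phi$,
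$$\pi(S)\le C\max_Q\pi_Q(S)\le C(\log n)^{-2}.$$

*Comparison.* Theorem 1 on $[t/2,t]$ and (2) give
$$\mathbb E_\pi e^{H/2}=Z(t/2,\Phi)/Z(t,\Phi)\le C.$$
Note that $\beta x\le C$ and $\beta\log n\le1$. Using the definition of $S$ outside $S$, and (11) with Hölder's inequality on $S$, we get
$$\|\Delta\|_{L^2(\pi)}\le C\sqrt{\beta x}+C\sqrt{\beta\log n}\;\pi(S)^{1/4}\le C\sqrt{\beta x}.$$
Finally,
$$\Lambda_n-\Lambda=\frac{\mathbb E_\pi\big[(H-\Lambda)(e^{-\Delta}-1)+\Delta e^{-\Delta}\big]}{\mathbb E_\pi e^{-\Delta}}.$$
Jensen's inequality bounds the denominator below by a constant. By (11), $|\Delta|\le C(1+\sqrt H)$. The numerator is therefore at most
$$C\|\Delta\|_{L^2(\pi)}\,\big\|(1+H)e^{C\sqrt H}\big\|_{L^2(\pi)}\le C\sqrt{\beta x}$$
in absolute value. This proves the uniform bound. Taking $\Gamma=C(1+\gamma)$ and applying Corollary 2(c) gives (3). ∎

**Proof of Proposition 5.**

(a) By the remark after Corollary 2, we may integrate over $\mathbb R^2$. Integrate out $y$, and put $\xi=\sqrt\gamma\,x$ and $\kappa=2t/\gamma^2$. Then
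$$Z=\sqrt{2\pi}\,\gamma^{-1}\int(1+\kappa\xi^2)^{-1/2}e^{-\xi^2/2}\,d\xi .$$
Differentiating $-\log Z$ in $\log t$ at fixed $\gamma$ gives
$$\Lambda=\frac12-\frac12\cdot\frac{\int(1+\kappa\xi^2)^{-3/2}e^{-\xi^2/2}\,d\xi}{\int(1+\kappa\xi^2)^{-1/2}e^{-\xi^2/2}\,d\xi}.$$
The two integrals are asymptotic to $2\kappa^{-1/2}$ and $\kappa^{-1/2}\log\kappa$. Under (1), $\log\kappa\sim\log t$.

(b) Pass to a sequence along which $\gamma_t\rho_t^2\ge\varepsilon\ell$, and choose an integer $j>1/(3\varepsilon)$. On the unit disc, take $K=y^{2j}(x^2+y^2)^{2j}$ and $w^*=0$. In polar coordinates $K=r^{6j}\sin^{2j}\phi$, so $\lambda(0)=1/(3j)$. Every other zero has LLC $1/(2j)$. For $v_t=(\rho_t,0)$,
$$G_{1/(3j)}-G_{1/(2j)}=\frac{\gamma_t\rho_t^2}2-\frac\ell{6j}\ge c\ell .$$
Since $\log(\Gamma\ell)=o(\ell)$, Theorem 1 gives $\Lambda\to1/(2j)$ along the sequence.

(c) Let the input be uniform on $[0,1]$ and the label be an independent standard normal. Use half the squared error and the network $\sum_{j=1}^3a_j(x-b_j)_+$, with $V=[-1,1]^6$ and $w^*=0$.

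Put $\varepsilon=n^{-1/4}$. For $0\le j<\lfloor n^{1/8}\rfloor$, define the hat function
$$\phi_j(x)=(x-2j\varepsilon)_+-2(x-(2j+1)\varepsilon)_++(x-(2j+2)\varepsilon)_+ .$$
The hats are positive on disjoint intervals, and each is at least $\varepsilon/2$ on an interval of length $\varepsilon$. By the Chernoff bound, with probability tending to one,
$$S_j:=\sum_i\phi_j(x_i)^2\ge n\varepsilon^3/8\quad\text{for every }j.$$

Given such inputs, the variables $\zeta_j=S_j^{-1/2}\sum_iy_i\phi_j(x_i)$ are independent standard normals. Choose $j$ to maximize $\zeta_j^2$. Then $\zeta_j^2=(\frac14+o_P(1))\log n$.

Let $\hat w$ represent the function $\zeta_jS_j^{-1/2}\phi_j$ through the formula for $\phi_j$. Set $\hat w=0$ on the event, of vanishing probability, that this parameter is undefined or outside $V$. Its knots are at most $2n^{-1/8}$ and its weights are $O_P(n^{-1/8}\sqrt{\log n})$. Hence $\gamma_t|\hat w|^2\to0$ in probability, and (3) applies.

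Outside the exceptional event, $K_n(\hat w)=-\zeta_j^2/(2n)$. At $t=n/\log n$, this gives $-tK_n(\hat w)\to1/8$ in probability, and (3) completes the proof. ∎
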